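\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{parskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}

\title{A Short Proof of the Two-Term Asymptotics for Bad Science Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For an $n\times n$ matrix $A$ with rows of Euclidean length one, let $\beta(A)$ be the mean of $\|Ax\|_\infty$ over $x\in\{\pm1\}^n$. Using a high-dimensional central limit theorem, Sinha obtained the expansion
\[
\beta(A)=\sqrt{2\log(2n)}-\frac{\log\log(2n)}{2\sqrt{2\log(2n)}}+O\Bigl(\frac1{\sqrt{\log n}}\Bigr)
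\]
for normalized random sign matrices, with high probability, and for orthonormalized truncations of Hadamard matrices of the least order $m\ge n$, assuming Hadamard's conjecture. We give a short, self-contained proof whose tools are Jensen's inequality and integration by parts. Our upper bound holds for every matrix with unit rows, so the expansion also describes the maximum of $\beta$. Paley's construction and a known bound on gaps between primes then remove Hadamard's conjecture. We also deduce Sinha's structure theorem for extremal matrices.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The problem}
Let $A\in\R^{n\times n}$ have rows $a_1,\dots,a_n$ with $\|a_i\|_2=1$. The \emph{bad science matrix problem} asks for the largest possible value of
\[
\beta(A)=\frac1{2^n}\sum_{x\in\{-1,1\}^n}\|Ax\|_\infty .
\]
If $x$ records $n$ tosses of a fair coin, then each $\ip{a_i}{x}$ is a test statistic with mean zero and variance one. An experimenter who runs all $n$ tests and reports only the most extreme will report a value of size $\beta(A)$ on average. We call $A$ \emph{extremal} if it maximizes $\beta$.

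\subsection{Existing Results}
Steinerberger \cite{St} posed the problem. He showed that the maximum is $(1+o(1))\sqrt{2\log n}$ and that random sign matrices reach this size. Albors, Bhatti, Ganjoo, Guo, Kunisky, Mukherjee, Stepin and Zeng \cite{Al} gave explicit matrices with $\beta(A)\ge\sqrt{\log_2(n+1)}$ and settled the cases $n\le4$. They also proved that each row of an extremal matrix is the normalized centroid of the vertices at which it gives the largest value.

Sinha \cite{Si} found the second term of $\beta$ for random sign matrices and, under Hadamard's conjecture, for a deterministic family. From this he derived a description of the partition of the cube induced by an extremal matrix. His proof rests on the central limit theorem of Fang, Koike, Liu and Zhao \cite{FKLZ}. He showed that the second term is optimal among matrices with entries $O(n^{-1/2})$ and nondegenerate covariance, and asked whether these hypotheses can be relaxed \cite[\S2.5]{Si}.

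\section{Main results}

\subsection{Overview}
We reprove the two theorems of \cite{Si}. The main one is the expansion, Theorem~\ref{thm:main}, and the structure theorem follows from it. Three observations make the proof short.

\noindent\textit{(1) The upper bound is one-dimensional.} A union bound for a truncated third moment handles all matrices at once.

\noindent\textit{(2) The lower bound is a monotonicity statement.} A smoothed maximum increases when independent Gaussians of variance slightly below one are traded for well-separated sign sums with small coefficients. We need only the sign of one derivative.

\noindent\textit{(3) Half of the rows suffice.} Discarding the other half costs $O(1/\sqrt{\log n})$ in the lower bound. So the deterministic matrices need only have small entries in a typical row, and this follows from the triangular shape of the QR factorization.

\subsection{Setup}
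Throughout, $n\ge3$ and implied constants are absolute. The vector $x$ is uniform on $\{-1,1\}^n$, and $g,g_1,g_2,\dots$ are standard Gaussians, independent of each other and of $x$, with density $\varphi$ and distribution function $\Phi$. Put
\[
L=\log(2n),\qquad b=\sqrt{2L-\log L}.
\]
Then $L>1$ and
\begin{equation}\label{eq:b}
L\le b^2\le 2L,\qquad 2n\,e^{-b^2/2}=\sqrt L,\qquad
b=\sqrt{2L}-\frac{\log L}{2\sqrt{2L}}+O(L^{-1/2}).
\end{equation}

A \emph{system of cells} for $A$ consists of sets $S_1,\dots,S_n$, possibly empty, such that the $2n$ sets $\pm S_i$ partition the cube and $\ip{a_i}{x}=\|Ax\|_\infty$ on $S_i$. One always exists: assign each antipodal pair to a row that attains the maximum. In the absence of ties these are the cells of \cite{Si}. The volume of $S_i$ and the square root of its Level-1 Fourier weight are
\[
\alpha_i=2^{-n}|S_i|,\qquad
w_i=\sqrt{W_1[\mathbf 1_{S_i}]}=\bigl\|\E[x\mathbf 1_{S_i}(x)]\bigr\|_2 .
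\]
We write $\omega(\alpha)=\alpha\sqrt{2\log(1/\alpha)}$, with $\omega(0)=0$.

\subsection{Structure of extremal matrices}

\begin{theorem}\label{thm:structure}
For an extremal matrix $A$ and any system of cells for it:
\begin{enumerate}
\item[(i)] $\beta(A)=2\sum_i w_i$;
\item[(ii)] $\sum_i\bigl(\alpha_i-\frac1{2n}\bigr)^2=O\bigl(\frac{\log L}{L}\bigr)$;
\item[(iii)] for each $\eta>0$, all but $O\bigl(\frac{n\log L}{\eta L}\bigr)$ indices $i$ satisfy
\[
\omega(\alpha_i)-\eta\,\omega\bigl(\tfrac1{2n}\bigr)\le w_i\le\omega(\alpha_i).
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorem~2.1]{Si}, where (i) has a factor $1+o(1)$ and the bound in (ii) is $O(\log L/\sqrt L)$. The exact identity (i) is implicit in \cite[Theorem~1]{Al}.

\subsection{Asymptotic constructions}
A \emph{normalized random sign matrix} is an $n\times n$ matrix with independent entries, each uniform on $\{\pm n^{-1/2}\}$. A Hadamard matrix of order $m$ is a matrix $H\in\{\pm1\}^{m\times m}$ with $HH^\top=mI$. Hadamard's conjecture says that one exists whenever $4\mid m$.

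\begin{definition}[Sinha \cite{Si}]\label{def:Q}
Take a Hadamard matrix $H$ of the least possible order $m\ge n$, and let $U$ be the upper left $n\times n$ block of $H/\sqrt m$. If $U=QR$ with $Q$ orthogonal and $R$ upper triangular, then $Q$ is an \emph{orthonormal almost--Hadamard matrix}.
\end{definition}

We allow $U$ to be singular, and we allow every such factorization.

\begin{theorem}\label{thm:main}
The expansion
\begin{equation}\label{eq:main}
\beta(A)=\sqrt{2\log(2n)}-\frac{\log\log(2n)}{2\sqrt{2\log(2n)}}+O\Bigl(\frac1{\sqrt{\log n}}\Bigr)
\end{equation}
holds
\begin{enumerate}
\item[(a)] for a normalized random sign matrix, with probability at least $1-n^2e^{-n/(2L^2)}$;
\item[(b)] for every orthonormal almost--Hadamard matrix;
\item[(c)] for every extremal matrix.
\end{enumerate}
\end{theorem}

Part (a), together with part (b) under Hadamard's conjecture, is \cite[Theorem~2.2]{Si}. We prove that statement from scratch. Two published results are used afterwards, only to remove the conjecture. Part (c) answers the question from \cite[\S2.5]{Si} mentioned above: no matrix with unit rows improves the $\log\log$ term.

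By \eqref{eq:b}, the expansion says that $\beta(A)=b+O(L^{-1/2})$. All three parts come from one deterministic estimate.

\begin{proposition}\label{prop}
Every $n\times n$ matrix $A$ with unit rows satisfies
\begin{equation}\label{eq:upper}
\beta(A)\le b+2/\sqrt L .
\end{equation}
If some set of at least $n/2$ of its rows has all entries at most $L^{-5/2}$ in absolute value and all pairwise inner products at most $1/L$, then also
\begin{equation}\label{eq:lower}
\beta(A)\ge b-15/\sqrt L .
\end{equation}
\end{proposition}

\subsection{Open Questions}
Our argument does not identify the third term. For normalized Hadamard matrices it is $(\gamma-\frac12\log4\pi)/\sqrt{2L}$, where $\gamma$ is Euler's constant \cite[Lemmas~3.2 and~3.5]{Si}. Is it the same for extremal matrices? Since this term is negative, the lower bound displayed in the abstract of \cite{Si} must be read with the error term of \eqref{eq:main}, as in the theorem of that paper.

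\subsection{Related Results}
The probabilistic tools below have known sources, although we prove all that we need. Lemma~\ref{lem:eaton}, including the choice of a truncated cube as test function, is due to Eaton \cite{Ea70,Ea74}. Lemma~\ref{lem:gauss} uses a classical convexity bound for order statistics \cite[Chapter~4]{DN}.

Lemma~\ref{lem:minor} is a form of Talagrand's Sudakov minoration for sign sums. Talagrand \cite{Ta} compared sign averages with Gaussian averages through Gibbs measures, and Sharma \cite{Sh} gives further dimension-free comparisons of this kind. These are the closest results to the lemma. Our proof adapts Chatterjee's proof of the Sudakov--Fernique inequality \cite{Ch} to the cube, using the stability of Gibbs weights under small shifts, which also appears in \cite{CCK}. We interpolate directly to independent Gaussians and absorb the error by shrinking their variance. This avoids both third derivatives and a separate comparison of covariances.

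The Level-1 inequality $w_i\le\omega(\alpha_i)$ is standard \cite[Chapter~5]{OD}, and the entropy bound \eqref{eq:entropy} is of the type used by Russo and Zou \cite{RZ}. We know of no earlier source for Lemma~\ref{lem:flat}.

\section{Proofs}

\subsection{Structural Results}
We first deduce Theorem~\ref{thm:structure} from Theorem~\ref{thm:main}(c). Nothing in this subsection is used later.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $v_i=\E[x\mathbf 1_{S_i}]$. Choose unit vectors $u_i$ with $\ip{u_i}{v_i}=w_i$, and let $A'$ have rows $u_i$. As in \cite{Al},
\[
\beta(A)=2\sum_i\ip{a_i}{v_i}\le2\sum_iw_i=2\sum_i\E[\ip{u_i}{x}\mathbf 1_{S_i}]\le\beta(A')\le\beta(A),
\]
which proves (i).

If $\alpha_i>0$, Jensen's inequality on $S_i$ and the bound $\cosh y\le e^{y^2/2}$ give
$\alpha_ie^{tw_i/\alpha_i}\le\E e^{t\ip{u_i}{x}}\le e^{t^2/2}$.
Taking $t=w_i/\alpha_i$ yields $w_i\le\omega(\alpha_i)$, which also holds if $\alpha_i=0$. The numbers $q_i=2\alpha_i$ sum to one, so by Cauchy--Schwarz
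\begin{equation}\label{eq:entropy}
\beta(A)\le2\sum_i\omega(\alpha_i)\le\sqrt{2(L-D)},\qquad
D=\sum_i\Bigl(q_i\log(nq_i)-q_i+\frac1n\Bigr).
\end{equation}
Since $y\log y-y\ge-1$ for $y\ge0$, the $i$th term of $D$ is nonnegative and is at least $q_i\log n-1$. Theorem~\ref{thm:main}(c) gives $\beta(A)^2\ge2L-O(\log L)$, so $D=O(\log L)$. Hence
\[
\sum_i\Bigl(\alpha_i-\frac1{2n}\Bigr)^2\le\sum_i\alpha_i^2\le\max_iq_i\le\frac{D+1}{\log n}=O\Bigl(\frac{\log L}L\Bigr).
\]
Finally, the nonnegative numbers $\omega(\alpha_i)-w_i$ have sum at most $\frac12(\sqrt{2L}-\beta(A))=O(\log L/\sqrt L)$. As $\omega(\frac1{2n})=\sqrt{2L}/(2n)$, Markov's inequality gives (iii).
\end{proof}

\subsection{Comparison Framework}
We now prove Proposition~\ref{prop}, starting with the upper bound. Let $f(y)=\max(y-b,0)^3$. Both $f$ and $f''$ are convex.

\begin{lemma}[Eaton]\label{lem:eaton}
For every unit vector $a\in\R^n$ we have $\E f(\ip ax)\le\E f(g)$.
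\end{lemma}

\begin{proof}
Fix $y\in\R$ and let $h(t)=\frac12[f(y+\sqrt t)+f(y-\sqrt t)]$ for $t\ge0$. The derivative
\[
h'(t)=\frac14\int_0^1\bigl[f''(y+u\sqrt t)+f''(y-u\sqrt t)\bigr]\,du
\]
is nondecreasing because $f''$ is convex. So $h$ is convex, and for every real $c$,
\[
\E f(y+cx_k)=h(c^2)\le\E h(c^2g_k^2)=\E f(y+cg_k).
\]
Use this to replace $x_1,\dots,x_n$ by $g_1,\dots,g_n$ one at a time. The resulting sum is a standard Gaussian.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
The norm $\|Ax\|_\infty$ equals one of the $2n$ numbers $\pm\ip{a_i}x$, and $f\ge0$. By Jensen's inequality, Lemma~\ref{lem:eaton} and \eqref{eq:b},
\[
f(\beta(A))\le\E f(\|Ax\|_\infty)\le2n\,\E f(g)\le2n\,\varphi(b)\int_0^\infty u^3e^{-bu}\,du=\frac{6\sqrt L}{\sqrt{2\pi}\,b^4}\le\frac8{L^{3/2}}.
\]
Now take cube roots.
\end{proof}

For the lower bound, write $\mu_N=\E\max_{i\le N}g_i$.

\begin{lemma}\label{lem:minor}
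Let $\eps,\sigma,\lambda>0$, and let $a_1,\dots,a_N\in[-\eps,\eps]^n$ satisfy $\|a_i-a_j\|_2^2\ge2\sigma^2$ for $i\ne j$. Then, with $\kappa=\sigma e^{-4\lambda\eps}$,
\[
\E\max_{i\le N}\ip{a_i}x\ge\kappa\mu_N-\frac{\log N}\lambda .
\]
\end{lemma}

\begin{proof}
For $0\le s\le\lambda$ and $r\ge0$, put
\[
z_i=s\ip{a_i}x+rg_i,\qquad F=\log\sum_ie^{z_i},\qquad p_i=e^{z_i-F},\qquad\Psi(s,r)=\E F .
\]
The weights $p_i$ sum to one. Let $T=\sum_{i\ne j}p_ip_j$. Regarding $F$ as a function of real variables $g_i$ and $x_k$, we compute
\[
\partial_{g_i}^2F=r^2p_i(1-p_i),\qquad
\partial_{x_k}^2F=\frac{s^2}2\sum_{i,j}p_ip_j(a_{ik}-a_{jk})^2 .
\]
All functions that occur grow at most linearly in the $g_i$, so we may differentiate under the expectation and integrate by parts. Gaussian integration by parts gives
\begin{equation}\label{eq:dr}
r\,\partial_r\Psi=\sum_i\E[g_i\,\partial_{g_i}F]=\sum_i\E\,\partial_{g_i}^2F=r^2\,\E T .
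\end{equation}
The corresponding identity for a sign is $\E[x_k\psi(x_k)]=\frac12\int_{-1}^1\psi'(u)\,du$. Replacing $x_k$ by any $u\in[-1,1]$ moves each $z_i$ by at most $2\lambda\eps$. It therefore multiplies each $p_i$ by at least $e^{-4\lambda\eps}$. Since $\partial_{x_k}^2F$ is a nonnegative combination of the products $p_ip_j$, we obtain
\begin{equation}\label{eq:ds}
s\,\partial_s\Psi=\sum_k\E[x_k\,\partial_{x_k}F]\ge e^{-8\lambda\eps}\sum_k\E\,\partial_{x_k}^2F\ge\kappa^2s^2\,\E T ,
\end{equation}
where the last step uses $\sum_k(a_{ik}-a_{jk})^2\ge2\sigma^2$ for $i\ne j$.

By \eqref{eq:dr} and \eqref{eq:ds}, for $0<\theta<\pi/2$,
\[
\frac{d}{d\theta}\Psi(\lambda\sin\theta,\kappa\lambda\cos\theta)
=\lambda\cos\theta\;\partial_s\Psi-\kappa\lambda\sin\theta\;\partial_r\Psi\ge0 .
\]
Since $\max_iz_i\le F\le\max_iz_i+\log N$, it follows that
\[
\kappa\lambda\mu_N\le\Psi(0,\kappa\lambda)\le\Psi(\lambda,0)\le\lambda\,\E\max_i\ip{a_i}x+\log N .\qedhere
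\]
\end{proof}

\begin{lemma}\label{lem:gauss}
If $N\ge n/2$, then $\mu_N\ge b-6/\sqrt L$.
\end{lemma}

\begin{proof}
The function $\log\Phi$ is concave, because $\Phi(t)/\varphi(t)=\int_0^\infty e^{tu-u^2/2}\,du$ is increasing. Also $\Phi(\max_{i\le N}g_i)^N$ is uniform on $[0,1]$. Put $y=\mu_N+L^{-1/2}$. By Jensen's inequality and $\mu_N\ge0$,
\[
\frac1N=-\E\log\Phi\bigl(\max_{i\le N}g_i\bigr)\ge-\log\Phi(\mu_N)\ge1-\Phi(\mu_N)\ge\frac{\varphi(y)}{\sqrt L}.
\]
Thus $\varphi(y)\le2\sqrt L/n=4e^{-b^2/2}$, that is, $b^2-y^2\le\log(32\pi)<5$. Dividing by $b+y\ge\sqrt L$ gives $b-y\le5/\sqrt L$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
Apply Lemma~\ref{lem:minor} to the $N\ge n/2$ given rows, with
\[
\eps=L^{-5/2},\qquad\sigma^2=1-1/L,\qquad\lambda=L^{3/2}.
\]
Then $1-5/L\le\kappa\le1$ and $\log N\le L$. By Lemma~\ref{lem:gauss} and $b\le\sqrt{2L}$,
\[
\beta(A)\ge\kappa\Bigl(b-\frac6{\sqrt L}\Bigr)-\frac1{\sqrt L}\ge b-\frac{5b}L-\frac7{\sqrt L}\ge b-\frac{15}{\sqrt L}.\qedhere
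\]
\end{proof}

\subsection{The Two Constructions}
It remains to check the hypothesis of \eqref{eq:lower}. For the deterministic family we use the following lemma.

\begin{lemma}[Flatness on average]\label{lem:flat}
Let $Q$ and $m$ be as in Definition~\ref{def:Q}, and let $d=m-n$. Then
\[
\sum_{i=1}^n\max_jQ_{ij}^2\le3\sqrt{n(d+1)} .
\]
\end{lemma}

\begin{proof}
Since $U$ is a block of an orthogonal matrix, it has operator norm at most one. The same then holds for $R=Q^\top U$ and for its leading $k\times k$ block $R_k$. Because $R$ is upper triangular,
\[
(U_{i1},\dots,U_{ik})=(Q_{i1},\dots,Q_{ik})\,R_k .
\]
The left side has squared length $k/m$. Hence, for $0\le k\le n$,
\[
\delta_i(k):=\sum_{j\le k}Q_{ij}^2-\frac km\ge0,\qquad\text{while}\qquad
\sum_i\delta_i(k)=k-\frac{nk}m\le d
\]
because the columns of $Q$ are unit vectors.

Let $\ell=\lceil\sqrt{n(d+1)}\,\rceil$, and cut $\{1,\dots,n\}$ into $\lceil n/\ell\rceil$ intervals of length at most $\ell$. If $j$ lies in the interval $(k',k]$, then
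\[
Q_{ij}^2\le\delta_i(k)-\delta_i(k')+\frac{k-k'}m\le\delta_i(k)+\frac\ell m .
\]
So $\max_jQ_{ij}^2\le\ell/m+\sum_k\delta_i(k)$, where $k$ runs over the right endpoints. Summing over $i$ gives
\[
\sum_i\max_jQ_{ij}^2\le\ell+d\Bigl(\frac n\ell+1\Bigr)\le2\sqrt{n(d+1)}+d+1 .
\]
Finally $d+1\le n$, since every power of two is a Hadamard order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $0\le\beta(A)\le\sqrt n$, we may assume that $n$ exceeds an absolute constant.

(a) The entries have absolute value $n^{-1/2}\le L^{-5/2}$. The inner product of two distinct rows is the mean of $n$ independent signs. By Hoeffding's inequality it exceeds $1/L$ with probability at most $e^{-n/(2L^2)}$. Take a union bound over the pairs and apply Proposition~\ref{prop}.

(b) The rows of $Q$ are orthonormal. By Lemma~\ref{lem:flat}, at least $n/2$ of them satisfy $\max_jQ_{ij}^2\le6\sqrt{(d+1)/n}$. So Proposition~\ref{prop} applies as soon as
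\begin{equation}\label{eq:gap}
d+1\le\frac n{36L^{10}} .
\end{equation}
Under Hadamard's conjecture $d\le3$, and this completes the proof of \cite[Theorem~2.2]{Si}.

To obtain \eqref{eq:gap} unconditionally, we bound $d$ in a standard way (compare \cite{BO}). By Paley \cite{Pa}, $2(p+1)$ is a Hadamard order for every odd prime $p$. By Baker, Harman and Pintz \cite{BHP}, the interval $[y-y^{0.525},y]$ contains a prime for all large $y$. The choice $y=n/2+n^{0.525}\le n$ gives a prime $p$ with $n/2\le p\le y$. Hence $d\le2n^{0.525}+2$, and \eqref{eq:gap} holds for large $n$.

(c) The upper bound is \eqref{eq:upper}, and the lower bound follows from (a).
\end{proof}

\section{Comparison with the earlier proof}

The proof in \cite{Si} approximates the law of $Ax$ on all boxes by a Gaussian law \cite{FKLZ}, and integrates tails to pass to expectations. It treats the resulting Gaussian vector with the Gaussian correlation inequality, Chatterjee's comparison theorem \cite{Ch} and an expansion from extreme value theory. That route also gives the distribution of $\|Ax\|_\infty$, which \eqref{eq:main} does not require. Lemmas~\ref{lem:eaton}--\ref{lem:gauss} replace all of these inputs.

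To apply the central limit theorem, \cite[Lemma~3.4]{Si} seeks the bound $O(n^{-1/2})$ for every entry of $Q$. It does so by inductions on the entries of $R$ and $R^{-1}$, which require $U$ to be invertible and $m-n$ to be bounded. Proposition~\ref{prop} asks only for the bound $L^{-5/2}$ on half of the rows. This is why Lemma~\ref{lem:flat} is enough, and why neither invertibility nor Hadamard's conjecture is needed.

\end{document}
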